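# Convergence Rate of the Distributed Gradient Method under the Best Placement of Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sum of costs does not depend on which agent holds which cost, but the iterates of the distributed gradient algorithm do. We ask how fast the algorithm can be made by placing the costs well. For convex costs with Lipschitz continuous and bounded gradients, we find the answer up to absolute constants, for every network and every number of iterations k. It is an explicit function of the eigenvalues of the weight matrix. A uniformly random placement with a constant step-size attains it. In the worst case, no placement and no nonincreasing step-size sequence does better, even if chosen with knowledge of the costs. We deduce exactly which families of networks admit the rate $O(1/k^{2/3})$ uniformly in their size. Without smoothness, the best rate on large tori of every dimension is $\Theta(1/k^{1/4})$.**

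***Keywords*— Convergence rate analysis, Data placement, Distributed optimization, Lower bounds.**

## I. Introduction

We study N networked agents that hold one convex cost each and minimize the average cost by the distributed gradient algorithm of [2]. Reference [1] asks what this algorithm gains from smoothness. It gives the rate $O(1/k^{2/3})$ for the agents' weighted running averages, against $O(\log k/\sqrt k)$ for nondifferentiable costs in [3]. Reference [4] shows that the exponent 2/3 is sharp. (The proof in [1] contains a harmonic sum, which costs a further factor $\log k$. We do not use that proof.)

These bounds hide a constant that depends on the network. On a large sparse network it must be large, because the costs that pull one way may all sit far from those that pull the other way. Yet the objective is unchanged when the costs are permuted, and in distributed learning the permutation is often ours to choose. What is the rate under the best placement, and what does smoothness then gain?

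**Main contribution.** Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $I-W$, where W is the weight matrix. We prove that the worst-case optimality gap under the best placement is, up to absolute constants,

$$\rho_k(W):=\min_{1\le A\le k/2}\Big\{\frac1A+\Psi_k(A)\Big\},\qquad \Psi_k(A):=\frac1N\sum_{j=2}^N\frac{A^2}{(1+k\lambda_j)(A+k\lambda_j)}.\tag{1}$$

Here A stands for the sum of the step-sizes. A random placement already achieves (1). The result needs no regularity of the graph and no relation between k and N, and it loses no logarithm. We also solve the nondifferentiable problem on large tori. There, smoothness gains nothing on a ring, while it raises the exponent from 1/4 to 2/3 in dimension five and above.

We now compare with earlier work. For arbitrary placements, reference [5] gives the bound $O((\lambda_2k)^{-2/3})$ for a close variant of the algorithm. Formula (1) is never worse, and it is informative long before $k=1/\lambda_2$. References [6], [7] use the whole spectrum to bound the effect of gradient noise that is drawn afresh at each iteration. A placement is drawn only once, so the iterates depend on it. Random allocation of data is studied in [8], [9], whose upper bounds still involve the inverse spectral gap. For plain averaging of independent values, rates governed by the dimension of the graph appear in [10]. We know of no earlier lower bound for this algorithm that holds for every placement and matches on every network. Methods that track the gradient, such as [11], are different algorithms, and our lower bounds do not concern them.

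Our upper bound uses the penalty interpretation of the algorithm [12] and the stability method of learning theory [13], [14], applied to networks in [9]. The nondifferentiable case adapts the stability estimate of [15] and the overfitting mechanism of [16].

**Paper organization.** Section II gives the model and the algorithm, Section III states the results, Section IV proves them, and Section V concludes.

**Notation.** We write $e_i$ for the i-th coordinate vector, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^\top/N$. Vectors $u_1,\dots,u_N\in\mathbb R^d$ are stacked as the rows of a matrix u. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|u\|_K^2=\langle u,Ku\rangle$. The positive semidefinite order is $\preceq$. Finally, $a\lesssim b$ means $a\le Cb$ for an absolute constant C, and $a\asymp b$ means $a\lesssim b\lesssim a$. For tori, C may depend on the dimension of the torus.

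## II. Model and Distributed Gradient Algorithm

### A. Optimization and network models

The agents minimize $f=\frac1N\sum_{m=1}^Nf_m$ over $\mathbb R^d$, where $N\ge2$ and d is arbitrary.

**Assumption 1 (Optimization model)**

(a) Each $f_m$ is convex, and f has a minimizer $x^\star$ with $\|x^\star\|\le1$.

(b) Each $f_m$ has a 1-Lipschitz gradient.

(c) Each $f_m$ is 1-Lipschitz.

Put $f^\star=f(x^\star)$. Other constants R, L, G in (a), (b), (c) change the results only by factors that depend on R, L, G. To see this, replace $f_m$ by $f_m(b\,\cdot)/(Lb^2)$ and multiply the step-sizes by L. Take $b=\max\{R,G/L\}$ for upper bounds and $b=\min\{R,G/L\}$ for lower bounds.

We use two standard consequences of (a) and (b), [17, Theorem 2.1.5]:

$$\tfrac12\|\nabla f_m(x)-\nabla f_m(z)\|^2\le f_m(x)-f_m(z)-\nabla f_m(z)^\top(x-z)\le\tfrac12\|x-z\|^2,\tag{2}$$

$$\|\nabla f_m(x)-\nabla f_m(z)\|^2\le(\nabla f_m(x)-\nabla f_m(z))^\top(x-z).\tag{3}$$

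**Assumption 2 (Network model)** The matrix W is symmetric and stochastic, its graph is connected, and $W_{ii}\ge1/2$ for all i.

The last condition can always be met by passing to $(I+W)/2$. With $\mathcal L:=I-W$, it gives $0\preceq\mathcal L\preceq I$.

### B. The algorithm under a placement

A *placement* is a permutation σ of $\{1,\dots,N\}$, under which agent i holds $f_{\sigma(i)}$ throughout the run. From $x_i(0)=0$, the agents iterate

$$x_i(t+1)=\sum_jW_{ij}x_j(t)-\alpha_t\nabla f_{\sigma(i)}(x_i(t)).\tag{4}$$

**Step size.** A sequence is *admissible* if $1/2\ge\alpha_0\ge\dots\ge\alpha_{k-1}>0$. This includes the family $c/(t+1)^\tau$, $c\le1/2$, of [1]. We write $A=\sum_{t<k}\alpha_t$.

**Local weighted running averages.** As in [1], agent i outputs $x_{i,\mathrm{ra}}(k)=A^{-1}\sum_{t<k}\alpha_tx_i(t)$. We measure the mean of the agents' gaps in the global cost:

$$\mathcal E:=\frac1N\sum_{i=1}^Nf(x_{i,\mathrm{ra}}(k))-f^\star .$$

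## III. Convergence Rate: Statement of the Results

**Theorem 1** Let Assumption 2 hold and let $k\ge2$.

(a) There is a constant admissible step-size, depending only on k and W, such that $\mathbb E\,\mathcal E\lesssim\rho_k(W)$ for all costs that obey Assumption 1. The expectation is over a uniformly random placement.

(b) There are costs on $\mathbb R^{N+1}$ that obey Assumption 1 and for which $\mathcal E\ge2^{-14}\rho_k(W)$ under every placement and every admissible step-size sequence.

If the symmetries of W act transitively on the agents, all agents have the same expected gap, so (a) holds at each agent.

By the *ν-dimensional torus* we mean the grid $\mathbb Z_n^\nu$, $n\ge3$, with weight $1/(4\nu)$ on each link.

**Corollary 2** (a) Let $\kappa^2=\frac1N\sum_{j\ge2}\lambda_j^{-2}$. Then $\rho_k(W)\lesssim(\kappa/k)^{2/3}$ for all $k\ge2$, and $\rho_k(W)\asymp(\kappa/k)^{2/3}$ once $k\ge\kappa^{-2}\lambda_2^{-3}$. Hence a family of networks admits, under the best placement, the rate $O(1/k^{2/3})$ with one common constant if and only if κ is bounded on the family.

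(b) On the ν-dimensional torus, $\rho_k(W)\lesssim r_\nu(k)$ for all n, and $\rho_k(W)\asymp r_\nu(k)$ for $n\ge\sqrt k$, where:

| ν | 1 | 2 | 3 | 4 | ≥ 5 |
|---|---|---|---|---|---|
| $r_\nu(k)$ | $k^{-1/4}$ | $k^{-1/2}(\log k)^{1/2}$ | $k^{-3/5}$ | $k^{-2/3}(\log k)^{1/3}$ | $k^{-2/3}$ |

For example, the planar torus has $\kappa\asymp\sqrt N$, whereas $1/\lambda_2\asymp N$.

Other networks follow no single power law. Join two cliques of size N/2 by a perfect matching, with weight 1/N on each link. Then $\lambda_2=2/N$, and the other nonzero eigenvalues lie in $[1/2,1]$. Formula (1) gives, in succession, $k^{-2/3}$, a plateau at $N^{-1/2}$, then $k^{-1/2}$, and finally $N^{1/3}k^{-2/3}$. The transitions occur at $k=N^{3/4}$, N and $N^2$. By Theorem 1 (b), no placement removes the plateau.

The next result drops smoothness and runs (4) with subgradients. Its worst case includes the choice of subgradients, which may depend on the placement.

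**Theorem 3** Consider the ν-dimensional torus with $n\ge16k$, and costs that obey only Assumption 1 (a) and (c).

(a) With $\alpha_t=k^{-3/4}/2$ and a uniformly random placement, $\mathbb E\,\mathcal E\lesssim k^{-1/4}$ for every choice of subgradients.

(b) There are costs such that, for every placement and every admissible step-size sequence, some choice of subgradients gives $\mathcal E\gtrsim k^{-1/4}$.

## IV. Convergence Rate: Proof

Before the network has mixed, the agents need not be close to their global average, so we cannot base the analysis on it as [1] does. Subsection IV-A proves an energy estimate instead. Subsection IV-B applies it twice: to one run, and to the difference of two runs in which two costs are exchanged. Subsection IV-C builds the hard costs. Subsections IV-D to IV-F complete the proofs.

In Subsections IV-A and IV-B the step-size is constant: $\alpha=A/k$, with $1\le A\le k/2$. We write $\Psi=\Psi_k(A)$ and $\operatorname{avg}a=\frac1k\sum_{t<k}a(t)$, and we set

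$$Q=\mathcal L+\tfrac1kI,\qquad M=\alpha^2Q^{-1}(\mathcal L+\alpha I)^{-1}.$$

Note that $\operatorname{tr}(M(I-J))=N\Psi$.

### A. Energy estimate

**Lemma 4** Suppose that, for $0\le t<k$,

$$u(t+1)=Wu(t)-\alpha\big(h(t)+b+r(t)\big),\qquad\langle h(t),u(t)\rangle\ge\|h(t)\|^2.$$

Let $y=-\alpha(\mathcal L+\alpha I)^{-1}b$. Then $\|y\|^2\le\|b\|_M^2$, and

$$\operatorname{avg}\Big\{\langle h,u\rangle+\frac1\alpha\|u-y\|_Q^2\Big\}\lesssim\Gamma:=\frac{\|u(0)\|^2}A+\|b\|_M^2+\alpha\operatorname{avg}\|r\|_{Q^{-1}}^2 .$$

*Proof:* The matrix $\mathcal L+\alpha I$ commutes with Q and dominates both Q and $\alpha I$. Therefore

$$\|y\|^2\le\|b\|_M^2,\qquad\alpha\|y\|_{Q^{-1}}^2\le\|b\|_M^2.\tag{5}$$

Put $w=u-y$ and $v=y-r$, omitting the argument t. Since $\mathcal Ly+\alpha b=-\alpha y$, we have $w(t+1)=w-\mathcal Lw-\alpha h+\alpha v$. Thus

$$\|w(t+1)\|^2=\|w\|^2-2\|w\|_{\mathcal L}^2-2\alpha\langle h,u\rangle+2\alpha\langle h,y\rangle+2\alpha\langle v,w\rangle+\|\mathcal Lw+\alpha h-\alpha v\|^2 .$$

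We bound the last three terms by the Cauchy–Schwarz inequality, using $\frac35+\frac13+\frac1{15}=1$ for the third:

$$2\alpha\langle h,y\rangle\le\tfrac\alpha4\|h\|^2+4\alpha\|y\|^2,\qquad2\alpha\langle v,w\rangle\le\tfrac16\|w\|_Q^2+6\alpha^2\|v\|_{Q^{-1}}^2,$$

$$\|\mathcal Lw+\alpha h-\alpha v\|^2\le\tfrac53\|\mathcal Lw\|^2+3\alpha^2\|h\|^2+15\alpha^2\|v\|^2 .$$

Now use $\mathcal L^2\preceq\mathcal L$, $Q\preceq2I$, $\alpha\le1/2$ and $\|h\|^2\le\langle h,u\rangle$:

$$\|w(t+1)\|^2+\tfrac16\|w\|_{\mathcal L}^2+\tfrac\alpha4\langle h,u\rangle\le\big(1+\tfrac1{6k}\big)\|w\|^2+4\alpha\|y\|^2+36\alpha^2\|v\|_{Q^{-1}}^2.\tag{6}$$

By (5), the last two terms sum over $t<k$ to at most a constant times $A\Gamma$. Also $\|w(0)\|^2\lesssim A\Gamma$, because $A\ge1$. Iterating (6) gives $\|w(t)\|^2\lesssim A\Gamma$ for all $t\le k$. Summing (6) then gives $\sum_{t<k}\big(\|w\|_Q^2+\alpha\langle h,u\rangle\big)\lesssim A\Gamma$. Divide by $A=\alpha k$. ■

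### B. From local costs to the global cost

**Lemma 5** There is an absolute constant $\varepsilon_0>0$ with the following property. Under Assumptions 1 and 2, if $A\le k\lambda_2$ or $A\le\varepsilon_0N$, a uniformly random placement gives $\mathbb E\,\mathcal E\lesssim1/A+\Psi$.

*Proof:* Let $g_m=\nabla f_m(x^\star)$ and

$$D_m(x)=f_m(x)-f_m(x^\star)-g_m^\top(x-x^\star)\ge0.$$

Since $\sum_mg_m=0$, we have $f-f^\star=\frac1N\sum_mD_m$. Let $\phi(s)=\min\{s^2,s\}$ for $s\ge0$. This function is nondecreasing, and $\phi(s+s')\le4\phi(s)+4\phi(s')$. From (2) and Assumption 1 (c),

$$\|\nabla D_m\|^2\le\min\{2D_m,4\},\qquad D_m(x)\le2D_m(z)+2\phi(\|x-z\|).\tag{7}$$

Indeed, the first inequality gives both $D_m(x)\le2D_m(z)+\|x-z\|^2$ and $D_m(x)\le D_m(z)+2\|x-z\|$, and these imply the second.

Let i and j be uniformly random agents, independent of each other and of σ. Put $p=\sigma(i)$ and $q=\sigma(j)$, and define

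$$U=\mathbb E\operatorname{avg}D_p(x_i),\qquad V=\mathbb E\operatorname{avg}D_q(x_i).$$

Thus U tests an agent on its own cost and V tests it on the global cost. By convexity $\mathbb E\,\mathcal E\le V$, so it suffices to bound V.

**An agent's own cost.** Apply Lemma 4 with rows $u_l=x_l-x^\star$, $h_l=\nabla D_{\sigma(l)}(x_l)$, $b_l=g_{\sigma(l)}$, and $r=0$. Its hypothesis follows from (3). By exchangeability and $\sum_mg_m=0$,

$$\mathbb E\,bb^\top=\frac{\sum_m\|g_m\|^2}{N-1}(I-J),$$

so $\mathbb E\|b\|_M^2\le2N\Psi$. Also $\|u(0)\|^2\le N$, and $\langle h,u\rangle\ge\sum_lD_{\sigma(l)}(x_l)$ by convexity. Hence

$$U+\frac1N\mathbb E\|y\|^2+\frac1{\alpha N}\mathbb E\operatorname{avg}\|u-y\|_Q^2\lesssim\frac1A+\Psi.\tag{8}$$

**The case $A\le k\lambda_2$.** Here $\alpha\le\lambda_2$, so

$$\|(I-J)x\|^2\le2\|y\|^2+\frac2\alpha\|u-y\|_Q^2.$$

Apply (7) to $D_q$ at the points $x_i$ and $x_j$. The mean of $\|x_i-x_j\|^2$ over i and j is $\frac2N\|(I-J)x\|^2$. Thus $V\le2U+\frac4N\mathbb E\operatorname{avg}\|(I-J)x\|^2$, and (8) finishes this case.

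**The case $A\le\varepsilon N$.** The number $\varepsilon\in(0,1]$ will be fixed at the end, and implied constants do not depend on it. Let $s_l$ be the l-th diagonal entry of $\alpha Q^{-1}(I-J)$. Then

$$\alpha(Q^{-1})_{ll}=s_l+A/N\le s_l+\varepsilon.\tag{9}$$

The function $\psi(s)=s^2/(1+s)$ is convex on $[0,\infty)$, and $\phi\le2\psi$. The diagonal of a symmetric matrix is the image of its eigenvalues under a doubly stochastic matrix. Jensen's inequality therefore gives

$$\mathbb E\,\phi(s_i)\le\frac2N\sum_{l=2}^N\psi\Big(\frac A{1+k\lambda_l}\Big)\le2\Psi.\tag{10}$$

Let $x'$ be the run in which agents i and j exchange their costs. Its placement is again uniform and independent of (i,j), and in it agent i holds $f_q$. Hence $\mathbb E\operatorname{avg}D_q(x_i')=U$. Redefine $u=x'-x$. By (7),

$$V\le2U+2\,\mathbb E\operatorname{avg}\phi(\|u_i\|).\tag{11}$$

Let σ′ be the exchanged placement. By (3), Lemma 4 applies to u with $u(0)=0$ and

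$$h_l=\nabla f_{\sigma'(l)}(x_l')-\nabla f_{\sigma'(l)}(x_l),\qquad b=(e_i-e_j)(g_q-g_p)^\top,$$

$$r_i=\nabla D_q(x_i)-\nabla D_p(x_i),\qquad r_j=\nabla D_p(x_j)-\nabla D_q(x_j).$$

The other rows of r vanish, and everything vanishes if $i=j$. The point of this splitting is that b has zero mean over the network, while r is controlled by U and V themselves.

First, $\mathbb E\|b\|_M^2\le\frac8N\operatorname{tr}(M(I-J))=8\Psi$. Next, (9) gives

$$\alpha\|r\|_{Q^{-1}}^2\le2(s_i+\varepsilon)\|r_i\|^2+2(s_j+\varepsilon)\|r_j\|^2.$$

By (7), $\|r_i\|^2\le16$ and $\mathbb E\operatorname{avg}\|r_i\|^2\le4(U+V)$. Treating $s_i\le\varepsilon$ and $s_i>\varepsilon$ separately, we find

$$(s_i+\varepsilon)\|r_i\|^2\le2\varepsilon\|r_i\|^2+32\phi(s_i)/\varepsilon.$$

The same bounds hold for j. Put $\xi=\|u-y\|_Q^2/\alpha$, with y defined from the present b. Lemma 4 and (10) give

$$\mathbb E\operatorname{avg}\xi\lesssim\Psi/\varepsilon+\varepsilon(U+V).\tag{12}$$

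It remains to pass from ξ to the single row $u_i$. By Cauchy–Schwarz and (9), $\|u_i-y_i\|^2\le(s_i+1)\xi$. So $\phi(\|u_i-y_i\|)$ is at most $2\xi$ if $s_i\le1$, and at most $\sqrt{2s_i\xi}\le\xi+\phi(s_i)$ otherwise.

Since $Jb=0$, we have $y=-Kb$ with $K=\alpha(\mathcal L+\alpha I)^{-1}(I-J)$. Here $0\preceq K\preceq\alpha Q^{-1}(I-J)$, and hence $\|y_i\|\le2|K_{ii}-K_{ij}|\le3s_i+s_j$. Altogether,

$$\phi(\|u_i\|)\lesssim\xi+\phi(s_i)+\phi(s_j).$$

Combining this with (10)–(12), we obtain

$$V\le2U+C\big(\Psi/\varepsilon+\varepsilon(U+V)\big)$$

for an absolute constant $C\ge1$. Take $\varepsilon=\varepsilon_0:=1/(2C)$, move V/2 to the left, and use (8). ■

### C. Costs that no placement can help

Let $\Delta=\{p\in\mathbb R^N:p\ge0,\ \mathbf 1^\top p=1/2\}$ and $\mathcal C=\Delta-\frac1{2N}\mathbf 1$. On $\mathbb R^N$, define

$$H(x)=\max_{v\in\mathcal C}\Big\{v^\top x-\tfrac12\|v\|^2\Big\},\qquad f_m(x)=H(x)-\Big(e_m-\tfrac1N\mathbf 1\Big)^\top x.\tag{13}$$

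The function H is a smoothed maximum in the sense of [18]. It is convex, and its gradient is the projection onto $\mathcal C$. Hence $\nabla f_m$ is 1-Lipschitz and has norm at most 3/2. The average cost is H, and $H\ge0=H(0)$.

**Lemma 6** Under Assumption 2, the costs (13) give $\mathcal E\ge2^{-11}\Psi_k(A)$ for every placement and every admissible sequence with $A\ge1$.

*Proof:* H is symmetric in its coordinates, so a placement only relabels them. We may take σ to be the identity.

Let P(t) be the matrix whose i-th row is the projection of $x_i(t)$ onto Δ. Adding a multiple of $\mathbf 1$ to a vector does not change this projection. Therefore (4) reads

$$x(t+1)=Wx(t)+\alpha_t\big(I-P(t)-J/2\big).\tag{14}$$

The rows of P(t) sum to 1/2. Let $c_j(t)$ be the sum of its j-th column.

**Column sums.** We claim that

$$\sum_{s<t}\alpha_s(1-c_j(s))\ge0\quad\text{for all }j\text{ and all }t\le k.\tag{15}$$

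Put $Y(t)=x(t)+\frac12\big(1+\sum_{s<t}\alpha_s\big)J$. Then

$$Y(0)=J/2,\qquad Y(t+1)=WY(t)+\alpha_t(I-P(t)),$$

and every row of Y(t) sums to at least 1/2. The projection onto Δ has the form $P_{ij}=\max\{Y_{ij}-\theta_i,0\}$, and the row sums force $\theta_i\ge0$. So $Y(t)\ge0$ implies $P(t)\le Y(t)$, entrywise. This in turn implies $Y(t+1)\ge0$, since $W_{ii}\ge1/2\ge\alpha_t$. By induction, $0\le P(t)\le Y(t)$ for all t.

The j-th column sum $\mu_j(t)$ of Y(t) thus obeys

$$\mu_j(t+1)=\mu_j(t)+\alpha_t(1-c_j(t))\ge(1-\alpha_t)\mu_j(t)+\alpha_t.$$

It follows that $\mu_j(t)\ge1/2=\mu_j(0)$, which is (15).

**A test matrix.** Let $\beta=A/k$. The matrix

$$\beta(\mathcal L+\beta I)^{-1}=\sum_{l\ge0}\beta(1+\beta)^{-l-1}W^l$$

is stochastic. Subtract J from it and call the result S. The rows of $\gamma S$ lie in $\mathcal C$ for $0\le\gamma\le1/2$. Also $SJ=0$, and the nonzero eigenvalues of S are $A/(A+k\lambda_j)$, $j\ge2$. As $A\ge1$, we have $\|S\|^2\le N\Psi_k(A)$. Using the rows of $\gamma S$ in the maximum (13) gives

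$$N\mathcal E\ge\gamma\operatorname{tr}(Sx_{\mathrm{ra}}(k))-\tfrac12\gamma^2N\Psi_k(A).\tag{16}$$

Set $\alpha_s=0$ for $s\ge k$, and define $K_t=A^{-1}S\sum_{l\ge0}\alpha_{t+1+l}W^l$. The step-sizes are nonincreasing, and S and W are commuting positive semidefinite matrices. Hence $K_0\succeq K_1\succeq\dots\succeq0$. Solving (14),

$$\operatorname{tr}(Sx_{\mathrm{ra}}(k))=\sum_{t<k}\alpha_t\operatorname{tr}\big(K_t(I-P(t))\big).$$

Since $(K_t)_{ij}\le\frac12\big((K_t)_{ii}+(K_t)_{jj}\big)$ and $P(t)\ge0$,

$$\operatorname{tr}\big(K_t(I-P(t))\big)\ge\tfrac14\operatorname{tr}K_t+\tfrac12\sum_j(1-c_j(t))(K_t)_{jj}.$$

Multiply by $\alpha_t$ and sum over t. Each sequence $(K_t)_{jj}$ is nonnegative and nonincreasing. By (15) and summation by parts, the last term contributes a nonnegative amount. Therefore

$$\operatorname{tr}(Sx_{\mathrm{ra}}(k))\ge\frac14\sum_{j=2}^N\frac{\Sigma(\lambda_j)}{A+k\lambda_j},\qquad\Sigma(\lambda):=\sum_{0\le t<s<k}\alpha_t\alpha_s(1-\lambda)^{s-1-t}.\tag{17}$$

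**A bound for all step-size sequences.** Put $\omega=1-\lambda\in[0,1)$, $a_0=0$ and $a_s=\omega a_{s-1}+\alpha_s$. Sums over s below run from 1 to $k-1$. Since $\alpha_t\ge\alpha_{t+1}$,

$$\Sigma(\lambda)\ge\sum_s\alpha_sa_s=\sum_s(a_s^2-\omega a_sa_{s-1})\ge\lambda\sum_sa_s^2+\frac\omega2a_{k-1}^2 .$$

On the other hand, $A/2\le A-\alpha_0=\lambda\sum_sa_s+\omega a_{k-1}$. Cauchy–Schwarz now gives $A^2/4\le2(1+k\lambda)\Sigma(\lambda)$.

By (17), $\operatorname{tr}(Sx_{\mathrm{ra}}(k))\ge N\Psi_k(A)/32$. Take $\gamma=1/32$ in (16). ■

### D. Proof of Theorem 1

Write $\rho=\rho_k(W)$. Taking $A=1$ in (1) shows that $\rho\le2$. Note also that $\Psi_k$ is increasing.

**Upper bound.** Let $A^\star$ attain the minimum in (1). If $A^\star\le k\lambda_2$ or $A^\star\le\varepsilon_0N$, apply Lemma 5.

Otherwise, the summand $j=2$ in $\Psi_k(A^\star)$ is at least 1/4, so $\rho\ge1/(4N)$. If $\varepsilon_0N\ge1$, Lemma 5 with $A=\varepsilon_0N<A^\star$ gives

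$$\mathbb E\,\mathcal E\lesssim1/N+\Psi_k(A^\star)\lesssim\rho.$$

If $\varepsilon_0N<1$, then $\rho\ge\varepsilon_0/4$. The step-size $1/k$ keeps all iterates in the unit ball, so $\mathcal E\le2\lesssim\rho$.

**Lower bound.** Add one coordinate ζ, and add to every cost in (13) the same Huber function

$$\chi_\eta(\zeta)=\max_{|v|\le\eta}\{v(\zeta-1)-v^2/2\},\qquad0<\eta\le1/2.$$

It is nonnegative and vanishes at $\zeta=1$. The new coordinate evolves independently of the others and never exceeds $\eta A$. Taking $v=-\eta$ shows that

$$\eta A\le1/2\quad\Longrightarrow\quad\mathcal E\ge\eta/4.\tag{18}$$

Choose $\eta=\rho/4$. If $A\le2/\rho$, then (18) gives $\mathcal E\ge\rho/16$. If $A>2/\rho$, then $1\le A\le k/2$, so $\Psi_k(A)\ge\rho-1/A\ge\rho/2$. Lemma 6 then gives $\mathcal E\ge2^{-12}\rho$.

The gradients of these costs have norm at most 2. Replacing each $f_m$ by $f_m(2\,\cdot)/4$ enforces Assumption 1, halves the iterates, and divides $\mathcal E$ by 4. ■

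### E. Proof of Corollary 2

(a) Put $A_1=(k/\kappa)^{2/3}$. Since $\kappa^2\ge1/2$ and $k\ge2$, we have $A_1\le k$. If $A_1\ge2$, take $A=A_1/2$ in (1) and use $\Psi_k(A)\le A^2\kappa^2/k^2$. If $A_1<2$, use $\rho_k\le2$. In both cases $\rho_k\lesssim1/A_1$.

Now let $k\ge\kappa^{-2}\lambda_2^{-3}$. Then $k\lambda_2\ge A_1$, and $k\lambda_2\ge1$ because $\kappa\le1/\lambda_2$. For $A\ge A_1$,

$$\Psi_k(A)\ge\Psi_k(A_1)\ge\frac{A_1^2\kappa^2}{4k^2}=\frac1{4A_1}.$$

For $A\le A_1$ we have $1/A\ge1/A_1$. Thus $\rho_k\ge1/(4A_1)$. The claim about families follows from Theorem 1.

(b) The eigenvalues of $\mathcal L$ are $\frac1\nu\sum_{a=1}^\nu\sin^2(\pi z_a/n)\asymp\|z\|_\infty^2/n^2$, for integer vectors $z\in(-n/2,n/2]^\nu$. For $1\le l\le n/2$, the number of such z with $\|z\|_\infty=l$ is of order $l^{\nu-1}$. With $\beta=A/k$, this gives

$$\Psi_k(A)\asymp\int_{1/n}^1\frac{\beta^2r^{\nu-1}\,dr}{(r^2+1/k)(r^2+\beta)} .$$

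Lowering the limit to 0 increases the integral, and only by a constant factor if $n\ge\sqrt k$. Split the resulting integral at $k^{-1/2}$ and $\beta^{1/2}$. For $\nu=1,2,3,4$ and $\nu\ge5$, it has order

$$\beta\sqrt k,\qquad\beta\log(2\beta k),\qquad\beta^{3/2},\qquad\beta^2\log(1/\beta),\qquad\beta^2,$$

respectively. Balancing each against $1/(\beta k)$ gives the table. ■

### F. Proof of Theorem 3

**Upper bound.** Fix one run for each placement. Write $W=(I+W')/2$ with $W'$ stochastic. By convexity of the squared norm, for all u and h,

$$\|(Wu)_l-\alpha h_l\|^2\le\sum_mW_{lm}\|u_m\|^2-2\alpha h_l^\top u_l+2\alpha^2\|h_l\|^2.\tag{19}$$

First let $u_l=x_l-x^\star$, and let $h_l$ be the subgradient used by agent l. Summing (19) over l and t gives

$$\operatorname{avg}\frac1N\sum_lf_{\sigma(l)}(x_l)-f^\star\le\frac1{2\alpha k}+\alpha.\tag{20}$$

Next take i, j, q and $u=x'-x$ as in the proof of Lemma 5, and let h be the difference of the subgradients in the two runs. Then $\|h_l\|\le2$, and $h_l^\top u_l\ge0$ for $l\ne i,j$. With $\delta=\max_{l,\,t\le k}\|u_l(t)\|$, iterating (19) gives

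$$\delta^2\le8\alpha^2k+8\alpha\delta\sum_{t<k}\max_{l,m}(W^t)_{lm}.$$

The matrix $W^t$ is positive semidefinite with constant diagonal, so its entries are at most $\frac1N\operatorname{tr}W^t$. By the eigenvalue formula in Subsection IV-E, this is $\lesssim1/n+(t+1)^{-1/2}$. Hence $\delta\lesssim\alpha\sqrt k$.

Now $f_q(x_i)\le f_q(x_i')+\delta$. Taking expectations and using (20), we get

$$\mathbb E\,\mathcal E\lesssim\frac1{\alpha k}+\alpha\sqrt k\asymp k^{-1/4}.$$

**Lower bound.** Use one variable $z_{T,t}$ for each set $T\subseteq\{1,\dots,N\}$ and each $0\le t<k$, and write $z_T=(z_{T,t})_{t<k}$. With $\eta=k^{-1/4}/2$, define

$$f_m(z,\zeta)=\tfrac14\max\Big\{0,\max_{T,t}z_{T,t}\Big\}+\tfrac14\max_{T\not\ni m}\|z_T\|+\chi_\eta(\zeta).$$

These costs are convex, 1-Lipschitz and nonnegative, and they vanish at $(0,1)$. If $A\le k^{1/4}$, the claim follows from (18). Assume that $A>k^{1/4}$.

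Let B be the set of agents whose first coordinate lies in a fixed arc of $\lfloor n/2\rfloor$ residues. Let $B^+$ be the set of agents within distance k of B, and let $B^-$ be the set of agents whose ball of radius k lies in B. Since $n\ge16k$, we have $|B^+|\le5N/8$ and $|B^-|\ge N/4$. Put $T=\sigma(B^+)$.

In the z variables, let the agents in B use $\frac14e_{T,t}$ at iteration t, and let the others use 0. We check by induction that these are subgradients. All z coordinates stay nonpositive, and coordinate (T,t) is still zero at iteration t. So both choices are subgradients of the first term. Only block T is ever nonzero, and only at agents of $B^+$, whose costs have indices in T. So at every agent the second term is at its minimum, where 0 is a subgradient.

At an agent of $B^-$, coordinate (T,t) equals $-\alpha_t/4$ at all times $s$ with $t<s\le k$. Block T of its running average therefore has $\ell_1$ norm

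$$\frac1{4A}\sum_{t<s<k}\alpha_t\alpha_s=\frac{A^2-\sum_t\alpha_t^2}{8A}\ge\frac A{16}.$$

Its Euclidean norm is at least $A/(16\sqrt k)$. At least $3N/8$ of the costs have $m\notin T$ and penalize this block. Hence $\mathcal E\gtrsim A/\sqrt k\ge k^{-1/4}$. ■

## V. Conclusion

We determined how fast the distributed gradient algorithm can be when the costs may be placed at will. For smooth convex costs, the worst-case gap of the running averages is of order $\rho_k(W)$ on every network, and one random shuffle attains it. The rate $O(1/k^{2/3})$ holds uniformly in the size of the network exactly when $\frac1N\sum_{j\ge2}\lambda_j^{-2}$ stays bounded. Without smoothness, the rate on large tori is $\Theta(1/k^{1/4})$ in every dimension. The lower bounds let d grow with N and assume nonincreasing step-sizes. We have not determined the best placement for fixed d.
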